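# An Instance-Optimal Algorithm for Learning Discrete Distributions from Untrusted Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new algorithm for learning a discrete distribution from untrusted batches. Each of $m$ sources supplies $n$ samples, and an adversary controls a fraction $\epsilon$ of the sources. With clean data, the error of estimating a distribution $p$ is governed by a known complexity $\Lambda_{mn}(p)$, which vanishes with the sample size even when the support is infinite. Efficient algorithms for untrusted batches have instead required a finite support or a structural assumption. We show that neither is needed. For every $p$ on a countable set, our deterministic polynomial-time algorithm has total variation error $O(\Lambda_{mn}(p)+\eta+\epsilon/\sqrt n)$, where $\eta$ measures the heterogeneity of the honest sources. It is told nothing about $p$, $\eta$ or $\epsilon$. The bound has no logarithmic factors, and we prove that it is locally minimax optimal at every $p$ that is not close to a point mass. We also estimate the complexity from the corrupted data. This gives data-dependent error bounds and an adaptive estimator for arbitrary densities.

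## 1 INTRODUCTION

Learning a discrete distribution is among the oldest tasks in statistics, and with clean data its difficulty is understood for each individual distribution. We consider distributions on $\mathbb N$ and the distance $\|p-q\|_{\mathrm{TV}}=\frac12\|p-q\|_1$. For a nonnegative vector $x$, let

$$\Lambda_N(x)=\sum_{i\in\mathbb N}\min\Big\{x(i),\sqrt{x(i)/N}\Big\}.$$

The empirical distribution of $N$ i.i.d. samples from $p$ has expected error between $\Lambda_N(p)/8-1/(4\sqrt N)$ and $\Lambda_N(p)$ (Berend and Kontorovich, 2013). This complexity tends to zero for every $p$. It is at least $1/\sqrt N$, and it is at most $\sqrt{k/N}$ when the support has size $k$. It can also be estimated from the sample, so the learner knows how accurate it is (Cohen et al., 2020).

Data often come from many sources, some of which may be faulty or malicious. Qiao and Valiant (2018) introduced *untrusted batches* to model this situation. There are $m$ batches of $n$ samples each, and we write $N=mn$. The batches are divided into a good set $G$ and a bad set $B$, with $|B|\le\epsilon m$. The samples in the good batches are independent, and each has a law within total variation distance $\eta$ of the target $p$. An adversary sees the good batches and then writes the bad ones. The learner receives all the batches, without being told which are good. Throughout, $\epsilon\le 2/5$ and $\eta\le1$.

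Qiao and Valiant showed that, however many batches are available, the worst-case error is

$$\Omega\big(\eta+\epsilon/\sqrt n\big). \tag{1}$$

There are thus two sources of error: the *sampling error* $\Lambda_N(p)$, which is present with clean data, and the *corruption error* (1). We ask whether an efficient algorithm can attain their sum for every $p$.

### 1.1 Limitations of Existing Work

For supports of size $k$, Qiao and Valiant (2018) attain (1) in time exponential in $k$ or in $n$. Jain and Orlitsky (2020a) gave the first polynomial-time algorithm with nearly optimal error. For $\eta=0$, its error is

$$O\left(\sqrt{\frac kN}+\epsilon\sqrt{\frac{\log(1/\epsilon)}n}\right). \tag{2}$$

Three gaps separate (2) from the goal above.

First, the sampling term is that of the uniform distribution, and it is vacuous for infinite supports. For example, if $p(i)\propto i^{-\alpha}$, then $\Lambda_N(p)$ has order $N^{-(1-1/\alpha)}$ for $1<\alpha<2$ and order $N^{-1/2}$ for $\alpha>2$. Taking $k$ to be the number of observed symbols does not help, because the adversary can introduce $\epsilon N$ new symbols.

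Second, the empirical complexity used with clean data is not robust. The same new symbols inflate it by about $\epsilon$, which is $\sqrt n$ times the corruption error.

Third, the corruption term in (2) exceeds (1) by an unbounded factor, and the algorithm takes $\epsilon$ as an input.

## 2 MAIN RESULT

We close all three gaps. The symbols $\lesssim$ and $\asymp$ hide universal constants. For $\delta\in(0,1)$, put

$$\rho_\delta=\eta+\frac{\epsilon}{\sqrt n}+\sqrt{\frac{\log(e/\delta)}N}.$$

**Theorem 2.1.** *There is a deterministic algorithm that receives only the batches, runs in time polynomial in $N$, and returns a distribution $\hat p$ with the following property. For every $p$ on $\mathbb N$, all $\epsilon,\eta,\delta$ and every adversary, with probability at least $1-\delta$,*

$$\|\hat p-p\|_{\mathrm{TV}}\lesssim\Lambda_N(p)+\rho_\delta .$$

Arithmetic operations and comparisons of symbols are counted at unit cost. The bound is optimal even for a learner with unlimited time that is told a small neighborhood containing the target.

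**Theorem 2.2.** *Suppose that $\max_i p(i)\le3/4$, and let $R=\Lambda_N(p)+\eta+\epsilon/\sqrt n$. Then*

$$\inf_{\hat p}\ \sup_{\|p'-p\|_{\mathrm{TV}}\le R}\ \sup\ \mathbb E\|\hat p-p'\|_{\mathrm{TV}}\asymp R,$$

*where the inner supremum is over all instances of the model with target $p'$ and parameters $\epsilon,\eta$.*

The sampling error can also be estimated from the corrupted data.

**Theorem 2.3.** *Given the batches and $\epsilon$, one can compute in polynomial time a number $\hat\Lambda\ge0$ such that, for every $\delta$, with probability at least $1-\delta$,*

$$\|\hat p-p\|_{\mathrm{TV}}\lesssim\hat\Lambda+\rho_\delta\asymp\Lambda_N(p)+\rho_\delta .$$

Upper bounds on $\epsilon$ and $\eta$ therefore suffice to report a confidence radius of the same order as the bound of Theorem 2.1. Such radii also allow us to choose a resolution for continuous data, with no assumption on smoothness, shape or tails.

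**Corollary 2.4.** *Let the target be any density $f$ on $\mathbb R^d$. Fix $L$ countable partitions of $\mathbb R^d$ into cells of finite positive volume, each refining the previous one. Let $\tilde f_j$ be the histogram of $N$ clean samples on the $j$-th partition. Given $\epsilon,\eta,\delta$, one can use $L$ runs of the algorithm to obtain a density $\hat f$ such that, with probability at least $1-\delta$,*

$$\|\hat f-f\|_1\lesssim\min_{j\le L}\mathbb E\|\tilde f_j-f\|_1+\rho_{\delta/L}.$$

**Technical contribution.** Filtering algorithms discard batches that look atypical. This biases the good batches that remain, so few of them may be discarded. We divide each batch into four quarters, compute its weight from two of them, and estimate from the other two. Any fixed weighting rule then introduces no selection bias in the good batches, even if it removes a constant fraction of their weight. Averaging over a small family of divisions prevents a bad batch from showing very different data in different quarters.

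The rule is chosen from the data, so the argument has to hold uniformly over all rules, at a cost of only $\Lambda_N(p)$. A union bound over subsets of the support would bring back the support size. We instead chain over the vectors of batch weights. The alphabet enters only through the expected norm of one fixed weighted sum of batches.

## 3 ALGORITHM

We assume $n\ge4$ until the proof of Theorem 2.1. Let $4\ell$ be the largest power of four that is at most $n$, so that $\ell>n/16$. Keep the first $4\ell$ samples of batch $b$, and let $X_b$ be their empirical distribution.

Let $\mathcal M$ be the set of positive semidefinite matrices indexed by $\mathbb N$ whose diagonal entries are at most one. It is convex and contains $0$. For absolutely summable $x,y$, define

$$\langle x,y\rangle_M=\ell\sum_{i,j}M(i,j)x(i)y(j),\qquad \|x\|_M^2=\langle x,x\rangle_M,\qquad \|x\|=\sqrt\ell\,\|x\|_1 .$$

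We have $\|x\|=\max_{M\in\mathcal M}\|x\|_M$, with the maximum attained at the outer product of the sign vector of $x$ with itself.

The algorithm maximizes linear functions of $M$ that involve only observed symbols. Each such problem is a semidefinite program of dimension at most $N$. By *maximize* we mean finding, in polynomial time, an $M\in\mathcal M$ whose value is within $1/m$ of the maximum.

Index the $4\ell$ positions of a batch by a vector space over $\mathbb F_4$. Each of the $4\ell-1$ nonzero vectors $\xi$ divides the positions $j$ into four quarters of size $\ell$, according to the value of $\xi\cdot j$. An *item* is a pair $(b,\xi)$. For an item, let $X^1,\dots,X^4$ be the empirical distributions of its quarters, and set

$$D'=\frac{X^1+X^2}2,\qquad D=\frac{X^3+X^4}2,\qquad \nu(M)=\sum_{c=1}^4\|X^c-X_b\|_M^2 .$$

We write $\mathrm{Av}$ for the sum over all items divided by $m(4\ell-1)$. We write $\mathrm{Av}_G$ and $\mathrm{Av}_B$ for the contributions of the good and bad batches to it. In particular, $\mathrm{Av}_B[1]\le\epsilon$.

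The quarters of any batch, good or bad, agree on average.

**Proposition 3.1.** *For every $M\in\mathcal M$, we have $\mathrm{Av}_B[\nu(M)]\le4\epsilon$. For every item and every $y$,*

$$\langle X^3-y,X^4-y\rangle_M=\|D-y\|_M^2-\tfrac14\|X^3-X^4\|_M^2\ \ge\ \|D-y\|_M^2-\tfrac12\nu(M). \tag{3}$$

*The same holds for $X^1,X^2,D'$. Moreover, $\|D-D'\|_M^2\le\nu(M)$.*

*Proof.* Write $M$ as the Gram matrix of vectors $\phi(i)$ of length at most one. Fix a batch with samples $x_j$, and let $y_j$ be $\phi(x_j)$ minus the average of these vectors over the batch. Then $\sum_jy_j=0$, $\sum_j|y_j|^2\le4\ell$, and

$$\nu(M)=\frac1\ell\sum_{j,j':\ \xi\cdot(j-j')=0}y_j\cdot y_{j'} .$$

Each pair $j\ne j'$ appears for a fraction $\beta=(\ell-1)/(4\ell-1)$ of the vectors $\xi$. The average of $\nu(M)$ over $\xi$ is therefore $(1-\beta)\ell^{-1}\sum_j|y_j|^2\le4$. The identity in (3) follows by expansion. The two inequalities follow from Cauchy–Schwarz, after subtracting $X_b$ from each quarter. ∎

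The algorithm has two stages. The first is a filter that finds a rough center $q$. The second gives each item the scores

$$s(M)=\langle X^1-q,X^2-q\rangle_M$$

and converts them into weights using $\psi(x)=(1+\max\{x,0\})^{-2}$. This function is 2-Lipschitz and takes values in $(0,1]$. The universal constant $C_0$ in the last line is fixed in the proof of Theorem 2.1.

---

**Algorithm 1: Learning From Untrusted Batches**

1. Set $a_b=1$ for every batch. While $\sum_ba_b\ge m/2$:
   - Let $\mu_a=\sum_ba_bX_b/\sum_ba_b$.
   - Choose $M$ to maximize $U_a(M)=\frac1m\sum_ba_b\|X_b-\mu_a\|_M^2$. Record $\mu_a$ and the value $U_a(M)$.
   - Let $\tau_b$ be the $\lceil m/2\rceil$-th smallest of the $m$ numbers $\|X_b-X_{b'}\|_M^2$, and let $\tau^*=\max\{\tau_b:a_b>0\}$.
   - If $\tau^*=0$, leave the loop. Otherwise replace each $a_b$ by $a_b(1-\tau_b/\tau^*)$.
2. Let $q$ be the recorded mean with the smallest recorded value.
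3. Let $T=\ell^2$. For $t=1,\dots,T$:
   - Give each item the weight $w_t=\psi(s(\bar M_t))$, where $\bar M_t=\frac1T\sum_{j<t}M_j\in\mathcal M$.
   - Let $\mu_t=\mathrm{Av}[w_tD]/\mathrm{Av}[w_t]$.
   - Choose $M_t$ to maximize $V_t(M)=\mathrm{Av}[w_t\langle X^3-\mu_t,X^4-\mu_t\rangle_M]$, and put $v_t=V_t(M_t)$.
4. Let $\mu$ be the $\mu_t$ with the smallest $v_t$. Return $\mu$ if $\|\mu-q\|\le C_0$, and return $q$ otherwise.

---

Each update in Line 1 sets a positive weight to zero. The algorithm therefore solves at most $m+n^2$ semidefinite programs.

The analysis rests on one event, which concerns only the good batches. Put

$$\kappa=\sqrt\ell\,\big(\Lambda_N(p)+\eta\big)+\sqrt{\log(e/\delta)/m},$$

and note that $\kappa\ge1/m$.

**Proposition 3.2.** *There are universal constants $C_1\ge1$, $C_2=120C_1$ and $C_3$ such that the following holds with probability at least $1-\delta$. For all $M\in\mathcal M$ and $c\le4$,*

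$$\mathrm{Av}_G\|X^c-p\|_M^2\le\sigma^2,\qquad\text{where }\sigma=C_1(1+\kappa). \tag{4}$$

*If $\kappa\le1$, then also, for all $M,M'\in\mathcal M$ and all $q'$ with $\|q'-p\|\le C_2$, the weights $w=\psi(\langle X^1-q',X^2-q'\rangle_{M'})$ satisfy*

$$\big\|\mathrm{Av}_G[w(D-p)]\big\|\le C_3\kappa,\qquad \big|\mathrm{Av}_G[w\langle X^3-p,X^4-p\rangle_M]\big|\le C_3\kappa . \tag{5}$$

*Proof.* See Appendix A. ∎

The next three propositions are deterministic consequences of this event. We begin with the first stage.

**Proposition 3.3.** *On the event of Proposition 3.2, $\|q-p\|\le60\sigma$.*

*Proof.* By (4) and convexity, $\frac1m\sum_{b\in G}\|X_b-p\|_M^2\le\sigma^2$ for every $M$. Fewer than $m/10$ good batches have $\|X_b-p\|_M>\sqrt{10}\sigma$, so more than $m/2$ batches lie within that distance of $p$. Hence, in every round and for every batch $b$,

$$\big|\sqrt{\tau_b}-\|X_b-p\|_M\big|\le\sqrt{10}\,\sigma .$$

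Suppose that every recorded value exceeds $169\sigma^2$. The weighted mean minimizes the weighted sum of squared distances, so Minkowski's inequality gives, in every round,

$$\frac1m\sum_{b\in G}a_b\tau_b\le(1+\sqrt{10})^2\sigma^2<18\sigma^2,\qquad \frac1m\sum_ba_b\tau_b\ge(13-\sqrt{10})^2\sigma^2>90\sigma^2 .$$

Thus $\tau^*>0$, and the good batches lose at most a quarter as much weight as the bad ones. The total loss never exceeds $\frac54|B|\le m/2$, so the loop never ends. This is impossible, and so some recorded value is at most $169\sigma^2$.

In the round selected in Line 2, we therefore have $U_a(M)\le170\sigma^2$ for every $M$. We also have $\sum_{b\in G}a_b\ge m/2-|B|\ge m/10$. For every $M$, it follows that

$$\tfrac1{10}\|q-p\|_M^2\le\frac2m\sum_{b\in G}a_b\big(\|X_b-p\|_M^2+\|X_b-q\|_M^2\big)\le342\sigma^2 .\qquad∎$$

If $\kappa\le1$, this gives $\|q-p\|\le C_2$, so (5) applies to every $w_t$. We show next that some round of the second stage has a small value. The reason is that an item with repeatedly large scores loses its weight.

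**Proposition 3.4.** *On the event of Proposition 3.2, if $\kappa\le1$, then $\min_tv_t\lesssim\epsilon+\kappa$.*

*Proof.* Let $h(x)=1-x$ for $x\le0$ and $h(x)=1/(1+x)$ for $x\ge0$. Then $h\ge0$, $h(0)=1$ and $h'=-\psi$. Since $\psi$ is 2-Lipschitz,

$$h(x+y)\le h(x)-\psi(x)y+y^2 .$$

Apply this with $x=s(\bar M_t)$ and $y=s(M_t)/T$, and sum over $t$. The score is linear in $M$, and $|s(M_t)|\le4\ell$. Hence every item satisfies

$$\frac1T\sum_{t=1}^Tw_t\,s(M_t)\le1+\frac{16\ell^2}T=17 .$$

In particular, there is a round $t$ with $\mathrm{Av}_B[w_ts(M_t)]\le17\epsilon$. Fix it, and write $M=M_t$.

By the identity in (3), replacing $\mu_t$ by $p$ can only increase $V_t(M)$. Using (5) for the good items and the same identity for the bad ones,

$$v_t\le C_3\kappa+\mathrm{Av}_B\big[w_t\|D-p\|_M^2\big].$$

By Proposition 3.1,

$$\|D-p\|_M^2\le3\big(\|D-D'\|_M^2+\|D'-q\|_M^2+\|q-p\|_M^2\big)\le3\big(s(M)+\tfrac32\nu(M)+C_2^2\big).$$

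Since $0\le w_t\le1$, we obtain $v_t\le C_3\kappa+3(17+6+C_2^2)\epsilon$. ∎

Conversely, a small value certifies an accurate mean, in whichever round it occurs.

**Proposition 3.5.** *On the event of Proposition 3.2, if $\kappa\le1$, then for every $t$,*

$$\|\mu_t-p\|\lesssim\kappa+\sqrt{\epsilon\,(\max\{v_t,0\}+\epsilon+\kappa)} .$$

*Proof.* We first bound the good weight $W=\mathrm{Av}_G[w_t]$ from below. By (4), Cauchy–Schwarz and Minkowski, $\mathrm{Av}_G|s(\bar M_t)|\le A$, where $A=(2C_1+C_2)^2$. The good items have total mass at least $3/5$, and those with $|s(\bar M_t)|>10A$ have mass at most $1/10$. Therefore $W\ge c_0$, where $c_0=\psi(10A)/2$.

Let $\Delta=\|\mu_t-p\|$, and choose $M\in\mathcal M$ with $\|\mu_t-p\|_M=\Delta$. The definition of $\mu_t$ gives

$$W(\mu_t-p)=\mathrm{Av}_G[w_t(D-p)]+\mathrm{Av}_B[w_t(D-\mu_t)].$$

By (5) and Cauchy–Schwarz,

$$c_0\Delta\le C_3\kappa+\sqrt{\epsilon S},\qquad\text{where } S=\mathrm{Av}_B\big[w_t\|D-\mu_t\|_M^2\big]. \tag{6}$$

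It remains to bound $S$. By Proposition 3.1, the bad items contribute at least $S-2\epsilon$ to $V_t(M)$. For the good items, expand

$$\langle X^3-\mu_t,X^4-\mu_t\rangle_M=\langle X^3-p,X^4-p\rangle_M-2\langle D-p,\mu_t-p\rangle_M+\Delta^2 .$$

By (5), they contribute at least

$$-C_3\kappa-2C_3\kappa\Delta+c_0\Delta^2\ \ge\ -C_3\kappa-C_3^2\kappa^2/c_0 .$$

Since $V_t(M)\le v_t+1/m$ and $1/m\le\kappa\le1$, we get $S\lesssim\max\{v_t,0\}+\epsilon+\kappa$. Substituting into (6) proves the claim. ∎

*Proof of Theorem 2.1.* Let $n\ge4$, and work on the event of Proposition 3.2. If $\kappa\le1$, Propositions 3.4 and 3.5 give $\|\mu-p\|\le C_4(\kappa+\epsilon)$ for a universal constant $C_4$. Set $C_0=C_2+2C_4$. Then the test in Line 4 succeeds, and the algorithm returns $\mu$.

If $\kappa>1$, the output is within $C_0$ of $q$ whichever way the test goes. Proposition 3.3 then gives $\|\hat p-p\|\le C_0+120C_1\kappa\lesssim\kappa$. In both cases,

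$$\|\hat p-p\|_1\lesssim\frac{\kappa+\epsilon}{\sqrt\ell}\lesssim\Lambda_N(p)+\rho_\delta .$$

For $n\le3$, return the empirical distribution of all the samples. It is within total variation distance $\epsilon\le2\epsilon/\sqrt n$ of the empirical distribution of the good samples, whose error is bounded in (9) below. ∎

## 4 RELATED WORK

After Qiao and Valiant (2018), Chen et al. (2020a) obtained nearly optimal error in quasi-polynomial time using sum-of-squares programs. Jain and Orlitsky (2020a) reached polynomial time by combining filtering (Diakonikolas et al., 2016) with the semidefinite relaxation of the cut norm (Alon and Naor, 2006). We use this relaxation too, as well as their idea of comparing the variance between batches with the variance that honest sampling would produce. Our first stage is a variant of standard filters. See also Steinhardt et al. (2018) for semidefinite methods in non-Euclidean norms. Larger domains have been treated under structural assumptions, such as closeness to a piecewise polynomial (Chen et al., 2020a,b; Jain and Orlitsky, 2020b, 2021). Kamath et al. (2026) use robust learning from batches for person-level privacy, on a finite alphabet and with the logarithmic factor of (2).

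Robust mean estimators for general norms have distribution-dependent sampling errors (Lugosi and Mendelson, 2019; Oliveira and Resende, 2023). They optimize over all linear tests, which here means exponentially many sets, and their moment-based guarantees do not give the corruption error (1). For Gaussian means under additive contamination, the analogous logarithmic factor was removed by Diakonikolas et al. (2018, 2023), who treat a low-dimensional subspace separately. Jain et al. (2022) give a general method for adapting to an unknown corruption level when the error is a known function of it. Here the error also depends on the unknown $\Lambda_N(p)$.

Theorem 2.3 is a robust counterpart of the empirical bounds of Cohen et al. (2020). We use two regularity properties of $\Lambda_N$ from Mazzetto (2024), stated in (7). The selection rule in Corollary 2.4 follows Goldenshluger and Lepski (2011).

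## 5 CONCLUSION

Away from point masses, the optimal error for learning from untrusted batches is the clean sampling error of the particular distribution plus $\eta+\epsilon/\sqrt n$. One deterministic polynomial-time algorithm attains it on every countable alphabet, without knowing any parameter. The sampling error can itself be estimated from the corrupted data. Our analysis uses the fact that the adversary adds batches and cannot delete good ones after seeing them. We make no claim about adversaries that can also delete.

## A DEFERRED PROOFS

For a bounded set $\mathcal A\subset\mathbb R^G$ and independent standard Gaussian vectors $g,g'$, define

$$\mathrm{rad}(\mathcal A)=\sup_{a\in\mathcal A}\|a\|_2,\qquad \omega(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\Big|\sum_bg_ba_b\Big|,\qquad \omega_2(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\Big|\sum_bg_bg_b'a_b\Big| .$$

We write $\circ$ for the coordinatewise product, and we use the following published results.

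- *Grothendieck's inequality* (see Alon and Naor, 2006). For a real matrix $A$, we have $\sup_{M\in\mathcal M}|\sum_{i,j}M(i,j)A(i,j)|\le2\sup|u^\top Av|$, where $u,v$ have entries in $[-1,1]$. It extends to absolutely summable matrices by truncation.
- *Majorizing measures* (Talagrand, 2014). Every finite $\mathcal A$ has subsets $T_j$, with $|T_0|=1$ and $|T_j|\le2^{2^j}$, such that $\sum_{j\ge0}2^{j/2}\mathrm{dist}(a,T_j)\lesssim\omega(\mathcal A)$ for all $a\in\mathcal A$. Distances are Euclidean.
- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). If $\phi$ is $\lambda$-Lipschitz, $\phi(0)=0$, and the $\theta_b$ are independent uniform signs, then $\mathbb E\sup_a|\sum_b\theta_b\phi(a_b)|\le2\lambda\,\mathbb E\sup_a|\sum_b\theta_ba_b|$.
- *Regularity of the complexity* (Mazzetto, 2024). For distributions $p,p'$ and integers $1\le N'\le N$,

$$|\Lambda_N(p)-\Lambda_N(p')|\le2\|p-p'\|_{\mathrm{TV}},\qquad \Lambda_{N'}(p)\le\sqrt{N/N'}\,\Lambda_N(p). \tag{7}$$

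We first bound a single weighted sum of good batches.

**Proposition A.1.** *Fix $n'\ge n/16$ positions, and let $Z_b$ be the empirical distribution of good batch $b$ on these positions. Define $F(a)=\sqrt{n'}\,\|\sum_{b\in G}a_b(Z_b-p)\|_1$ and $K_0=8\sqrt{mn'}(\Lambda_N(p)+\eta)$. For every $a\in\mathbb R^G$ and $x\ge0$,*

$$\Pr\big(F(a)>\|a\|_2(K_0+x)\big)\le e^{-x^2/2}. \tag{8}$$

*Proof.* Suppose first that all good samples have law $p$. The triangle inequality and a variance bound give, for each $i$,

$$\mathbb E\Big|\sum_ba_b\big(Z_b(i)-p(i)\big)\Big|\le\min\Big\{2p(i)\|a\|_1,\ \|a\|_2\sqrt{p(i)/n'}\Big\}.$$

Summing over $i$ and using $\|a\|_1\le\sqrt m\|a\|_2$, we get $\mathbb EF(a)\le2\sqrt{mn'}\Lambda_{mn'}(p)\|a\|_2$.

In general, couple each sample independently with a draw from $p$, so that the two differ with probability at most $\eta$. This changes $\mathbb EF(a)$ by at most $2\sqrt{n'}\eta\|a\|_1$. By (7), $\mathbb EF(a)\le K_0\|a\|_2$.

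Changing one sample of batch $b$ changes $F(a)$ by at most $2|a_b|/\sqrt{n'}$. McDiarmid's inequality gives (8). ∎

Let $\bar Y$ be the empirical distribution of all good samples. Taking $n'=n$ and $a_b=1/|G|$ shows that, with probability at least $1-\delta$,

$$\|\bar Y-p\|_1\lesssim\Lambda_N(p)+\rho_\delta . \tag{9}$$

The next proposition is an inequality of Chevet type. We need $K_0$ to be multiplied only by the radius, and we arrange this by using chains whose links shrink geometrically.

**Proposition A.2.** *Let $F$ be a random seminorm on $\mathbb R^G$ that satisfies (8). For every bounded $\mathcal A$ and every $r\ge1$,*

$$\Big\|\sup_{a\in\mathcal A}F(a)\Big\|_{L^r}\lesssim\omega(\mathcal A)+(K_0+\sqrt r)\,\mathrm{rad}(\mathcal A).$$

*Proof.* By continuity and monotone convergence, we may take $\mathcal A$ finite. With $T_j$ as above, let $S_0=\{0\}$ and $S_j=\{0\}\cup T_0\cup\dots\cup T_{j-1}$. These sets are nested, and $|S_j|\le2^{2^j}$. By (8) and a union bound, with probability at least $1-e^{-x^2/2}$,

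$$F(y-y')\le\|y-y'\|_2\,(K_0+x+3\cdot2^{j/2})\qquad\text{for all }j\ge1\text{ and }y,y'\in S_j .$$

Fix $a\in\mathcal A$, and let $d_j=\mathrm{dist}(a,S_j)$. Then $\sum_j2^{j/2}d_j\lesssim\mathrm{rad}(\mathcal A)+\omega(\mathcal A)$, and $d_j=0$ for large $j$ because $\mathcal A$ is finite.

Set $j_0=0$. While $d_{j_i}>0$, let $j_{i+1}$ be the first $j$ with $d_j\le d_{j_i}/2$. Join $0$ to $a$ through the points of $S_{j_0},S_{j_1},\dots$ nearest to $a$. The $i$-th link has both ends in $S_{j_{i+1}}$ and has length at most $2d_{j_i}$. By construction,

$$d_{j_i}\le2^{-i}\mathrm{rad}(\mathcal A)\qquad\text{and}\qquad d_{j_i}<2d_{j_{i+1}-1}.$$

Use the first bound for the term $K_0+x$ and the second for the term $3\cdot2^{j_{i+1}/2}$. Summing over the links gives

$$F(a)\le4(K_0+x)\,\mathrm{rad}(\mathcal A)+17\sum_j2^{j/2}d_j .$$

This holds for all $a$ simultaneously. Integrating the tail in $x$ completes the proof. ∎

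*Proof of Proposition 3.2.* Put $r=2\log(e/\delta)\ge2$ and $K=\sqrt m\,\kappa\ge1$. All $L^r$ norms are over the good samples. Until the last step, fix one division $\xi$. The four arrays $(X_b^c)_{b\in G}$ are then independent. Define

$$F_c(a)=\Big\|\sum_ba_b(X_b^c-p)\Big\|,\qquad Q_{cd}(a)=\sup_{M\in\mathcal M}\Big|\sum_ba_b\langle X_b^c-p,X_b^d-p\rangle_M\Big| .$$

Propositions A.1 and A.2, with $n'=\ell$, give for every deterministic bounded $\mathcal A$

$$\Big\|\sup_{\mathcal A}F_c\Big\|_{L^r}\lesssim\omega(\mathcal A)+K\,\mathrm{rad}(\mathcal A). \tag{10}$$

*Step 1: second moments.* For $u\in[-1,1]^{\mathbb N}$, let $z^c(u)\in\mathbb R^G$ have entries $\sqrt\ell\,u\cdot(X_b^c-p)$. For $J\subseteq G$, let $\Sigma_{c,J}$ be the supremum over $u$ of the Euclidean norm of $z^c(u)$ restricted to $J$. This equals the supremum of $F_c$ over the unit ball of $\mathbb R^J$. By (10),

$$\|\Sigma_{c,J}\|_{L^r}\lesssim\sqrt{|J|}+K. \tag{11}$$

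Grothendieck's inequality and Cauchy–Schwarz also give

$$\sup_M\sum_{b\in G}\|X_b^c-p\|_M^2\le2\Sigma_{c,G}^2. \tag{12}$$

*Step 2: products of two quarters.* Let $c\ne d$, and let $\mathcal A\subseteq[-1,1]^G$ be a deterministic set of vectors supported on $J$. We claim that

$$\Big\|\sup_{\mathcal A}Q_{cd}\Big\|_{L^r}\lesssim\omega_2(\mathcal A)+K\sqrt{|J|}+K^2. \tag{13}$$

By Grothendieck's inequality, $\sup_{\mathcal A}Q_{cd}\le2\sup_{\mathcal B}F_d$, where

$$\mathcal B=\{a\circ z^c(u):a\in\mathcal A,\ u\in[-1,1]^{\mathbb N}\}.$$

The set $\mathcal B$ is independent of $F_d$. Applying (10) conditionally on quarter $c$ bounds the left side of (13) by a constant times

$$\|\omega(\mathcal B)\|_{L^r}+K\|\mathrm{rad}(\mathcal B)\|_{L^r}.$$

The radius is at most $\Sigma_{c,J}$, which is bounded in (11). For the width, note that $\omega(\mathcal B)=\mathbb E_g\sup_{a\in\mathcal A}F_c(g\circ a)$. Minkowski's inequality and (10), applied for each fixed $g$, give

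$$\|\omega(\mathcal B)\|_{L^r}\lesssim\mathbb E_g\big[\omega(g\circ\mathcal A)+K\,\mathrm{rad}(g\circ\mathcal A)\big]\le\omega_2(\mathcal A)+K\sqrt{|J|}.$$

This proves (13).

*Step 3: the class of weights.* Let $\mathcal W\subseteq[0,1]^G$ consist of the vectors $(\psi(s_b))_b$, where $s_b=\langle X_b^1-q',X_b^2-q'\rangle_{M'}$, $M'\in\mathcal M$ and $\|q'-p\|\le C_2$. The constant $C_1$, and hence $C_2$, is determined by (11) and (12) alone. For $J\subseteq G$, let $\theta$ have independent uniform signs on $J$ and zeros elsewhere, and put

$$\mathcal R_J=\mathbb E_\theta\sup_{w\in\mathcal W}\Big|\sum_b\theta_bw_b\Big| .$$

Contraction, applied to $\psi-1$, gives $\mathcal R_J\le\sqrt{|J|}+4\,\mathbb E_\theta\sup|\sum_b\theta_bs_b|$. Expanding $s_b$ around $p$,

$$\Big|\sum_b\theta_bs_b\Big|\le Q_{12}(\theta)+C_2F_1(\theta)+C_2F_2(\theta)+C_2^2\Big|\sum_b\theta_b\Big| .$$

The singleton $\{\theta\}$ has radius and both widths at most $\sqrt{|J|}$. By Minkowski, (10) and (13), we get $\|\mathcal R_J\|_{L^r}\lesssim K\sqrt{|J|}+K^2$. When $K^2>|J|$, we use the trivial bound $\mathcal R_J\le|J|$ instead. In both cases,

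$$\|\mathcal R_J\|_{L^r}\lesssim K\sqrt{|J|}. \tag{14}$$

We pass from signs to Gaussians by the classical multiplier argument (van der Vaart and Wellner, 1996, Section 2.9). Let the $\zeta_b$ be i.i.d. and symmetric, and let $J_x=\{b:|\zeta_b|>x\}$. Then

$$\sum_b\zeta_bw_b=\int_0^\infty\sum_{b\in J_x}\mathrm{sign}(\zeta_b)\,w_b\,dx .$$

The sets $J_x$ are independent of the signs and of the data. Minkowski, (14) and Jensen give

$$\Big\|\mathbb E_\zeta\sup_{w\in\mathcal W}\Big|\sum_b\zeta_bw_b\Big|\Big\|_{L^r}\lesssim K\sqrt m\int_0^\infty\sqrt{\Pr(|\zeta_b|>x)}\,dx .$$

The integral is a finite constant for $\zeta_b=g_b$ and for $\zeta_b=g_bg_b'$. Hence $\omega(\mathcal W)$ and $\omega_2(\mathcal W)$ both have $L^r$ norm $O(K\sqrt m)$.

*Step 4: conclusion.* The set $\mathcal W$ depends only on quarters 1 and 2, and its radius is at most $\sqrt m$. Condition on these quarters, apply (10) and (13), and then use Step 3. We obtain

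$$\Big\|\frac1m\sup_{\mathcal W}(F_3+F_4)\Big\|_{L^r}\lesssim\kappa,\qquad \Big\|\frac1m\sup_{\mathcal W}Q_{34}\Big\|_{L^r}\lesssim\kappa+\kappa^2 .$$

The suprema of the two quantities in (5) are at most the averages over $\xi$ of these two variables. They therefore satisfy the same $L^r$ bounds. Similarly, (11), (12) and Minkowski's inequality in $L^{r/2}$ show that, for each $c$, the variable $(\sup_M\mathrm{Av}_G\|X^c-p\|_M^2)^{1/2}$ has $L^r$ norm $O(1+\kappa)$.

By Markov's inequality, each of these six variables exceeds $e$ times its bound with probability at most $e^{-r}\le\delta/7$. A union bound completes the proof. ∎

*Proof of Theorem 2.2.* Write $\Lambda=\Lambda_N(p)$. By (7), every $p'$ in the ball has $\Lambda_N(p')\le3R$. Integrating Theorem 2.1 over $\delta$ and using $\Lambda\ge N^{-1/2}$ gives the upper bound. For the lower bound, it suffices to treat the three terms of $R$ separately.

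*Sampling.* Use no bad batches and identically distributed samples. List the positive probabilities of $p$ as $p_1\ge p_2\ge\cdots$, and let $\lambda_i=\min\{p_i,\sqrt{p_i/N}\}$. Then $\lambda_1\le N^{-1/2}$ and $\sum_{i\ge2}\lambda_i\ge(1-p_1)N^{-1/2}\ge N^{-1/2}/4$. Thus

$$\sum_i\lambda_{2i}\ge\frac12\sum_{i\ge2}\lambda_i\ge\frac{\Lambda}{10}.$$

Keep finitely many indices $i$ that carry at least half of the first sum. For each, move mass $\lambda_{2i}/8$ in either direction between the symbols of ranks $2i-1$ and $2i$. This defines a hypercube of distributions inside the ball. Neighboring vertices have chi-squared divergence at most $16(\lambda_{2i}/8)^2/p_{2i}\le1/(4N)$. By Pinsker's inequality, their $N$-fold products are within total variation distance $1/2$. Assouad's lemma gives risk $\Omega(\Lambda)$.

*Heterogeneity.* Let $p'$ be the mixture of $p$, with weight $1-\eta$, and any point mass, with weight $\eta$. Then $\eta/4\le\|p'-p\|_{\mathrm{TV}}\le\eta$. Samples from $p$ are valid good samples for both targets, so the risk is at least $\eta/8$.

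*Corruption.* We localize the argument of Qiao and Valiant (2018). Assume $\epsilon>0$. Since $\max_ip(i)\le3/4$, there is a set $S$ with $1/4\le p(S)\le3/4$. Obtain $p'$ by moving mass $\gamma=\epsilon/(8\sqrt n)$ from $S^c$ to $S$, proportionally within each set. Then $\chi^2(p'\|p)\le16\gamma^2/3$. By Pinsker, the laws $P,P'$ of a batch under $p,p'$ are within total variation distance $\epsilon/4$.

The measure $(1-\epsilon/4)\max\{P,P'\}$ has mass at most one, so it is dominated by a probability distribution $Q$. Under either target, the data law $Q^{\otimes m}$ can be generated by declaring each batch bad independently with probability $\epsilon/4$. On such data, any estimator has error at least $\gamma/2$ with probability at least $1/2$ for one of the two targets. More than $\epsilon m$ batches are bad with probability at most $1/4$. Hence, for some fixed admissible bad set, the error is at least $\gamma/2$ with probability at least $1/4$. ∎

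*Proof of Theorem 2.3.* For a nonnegative vector $x$, let $\varphi_x(i)=\max\{1,Nx(i)\}^{-1/2}$. Then $\varphi_x\cdot x=\Lambda_N(x)$, and every nonnegative $y$ satisfies

$$\Lambda_N(y)\le\varphi_x\cdot y+\Lambda_N(x). \tag{15}$$

Indeed, this is immediate at coordinates with $\varphi_x(i)=1$. At the others, $\sqrt{y(i)/N}\le\varphi_x(i)y(i)+1/(N\varphi_x(i))$, and the last term equals $\sqrt{x(i)/N}$.

Let $Y_b$ be the empirical distribution of all $n$ samples of batch $b$. Discard the $\lfloor\epsilon m\rfloor$ batches with the largest values of $\varphi_{\hat p}\cdot Y_b$, and call the remaining set $H$. Define

$$\hat\Lambda=\Lambda_N(\hat p)+\frac1m\sum_{b\in H}\varphi_{\hat p}\cdot Y_b .$$

Write $\Lambda=\Lambda_N(p)$. We use Theorem 2.1, inequality (9) and one further event below, each with failure probability $\delta/3$.

*Upper bound on $\hat\Lambda$.* The sum over $H$ is at most the corresponding sum over $G$. Hence

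$$\hat\Lambda\le\Lambda_N(\hat p)+\varphi_{\hat p}\cdot\bar Y\le2\Lambda_N(\hat p)+\|\bar Y-\hat p\|_1\lesssim\Lambda+\rho_\delta,$$

by (7), (9) and Theorem 2.1.

*Lower bound on $\hat\Lambda$.* For $J\subseteq G$, put $y_J=\frac1m\sum_{b\in J}Y_b$ and

$$\Psi(J)=\sum_i\varphi_p(i)\min\big\{y_J(i),\ \max\{p(i),1/N\}\big\}.$$

Each summand is at most $y_J(i)$. It is also at most $\sqrt{y_J(i)/N}$, because a minimum is at most the geometric mean. Thus $\Psi(J)\le\Lambda_N(y_J)$, and (15) gives $\Psi(J^*)\le\hat\Lambda$ for $J^*=G\cap H$. This set has at least $m/5$ elements and omits at most $\epsilon m$ good batches.

Fix $J$, and suppose that all good samples have law $p$. Then $Ny_J(i)$ is binomial with mean $n|J|p(i)$. If $Z$ is binomial with mean $z$ and $a\ge\max\{1,z\}$, then

$$\mathbb E\min\{Z,a\}\ge\mathbb E\big[Z-Z^2/(4a)\big]\ge z/2 .$$

So $\mathbb E\Psi(J)\ge|J|\Lambda/(2m)$. One sample changes $\Psi(J)$ by at most $1/N$. In the general model, the coupling used in Proposition A.1 therefore lowers this expectation by at most $\eta$.

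If $\epsilon>1/10$, apply McDiarmid's inequality with a union bound over all $J$. With probability at least $1-\delta/3$,

$$\Psi(J^*)\ge\frac{\Lambda}{10}-\eta-\sqrt{\frac{m+\log(3/\delta)}N}\ge\frac\Lambda{10}-O(\rho_\delta).$$

If $\epsilon\le1/10$, set $\tau=2(\Lambda+1/n)$. Removing batch $b$ lowers $\Psi$ by at most $\varphi_p\cdot Y_b/m$. Therefore

$$\Psi(J^*)\ge\Gamma-\epsilon\tau,\qquad\text{where }\Gamma=\Psi(G)-\frac1m\sum_{b\in G}(\varphi_p\cdot Y_b-\tau)_+ .$$

For samples from $p$,

$$\mathbb E(\varphi_p\cdot Y_b-\tau)_+\le\frac{\mathbb E(\varphi_p\cdot Y_b)^2}{4\tau}\le\frac{\Lambda^2+\Lambda/n}{4\tau}=\frac\Lambda8 .$$

One sample changes $\Gamma$ by at most $2/N$. By coupling and McDiarmid's inequality, with probability at least $1-\delta/3$,

$$\Psi(J^*)\ge\Big(\frac9{20}-\frac18-\frac15\Big)\Lambda-\frac{2\epsilon}n-2\eta-\sqrt{\frac{2\log(3/\delta)}N}\ge\frac\Lambda8-O(\rho_\delta).$$

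In both cases $\Lambda\lesssim\hat\Lambda+\rho_\delta$. Together with the upper bound and Theorem 2.1, this proves the theorem. ∎

*Proof of Corollary 2.4.* Let $p_j$ be the distribution that $f$ induces on the cells of partition $j$, and let $f_j$ be the cellwise average of $f$. Replacing samples by their cells does not increase $\eta$. Apply Theorem 2.3 to each partition with confidence parameter $\delta/L$. With probability at least $1-\delta$, this gives histograms $\hat f_j$ and computable radii $R_j$ such that, for every $j$,

$$\|\hat f_j-f_j\|_1\le R_j\lesssim\Lambda_N(p_j)+\rho_{\delta/L}.$$

Define

$$A_j=\max_{i\ge j}\big(\|\hat f_i-\hat f_j\|_1-R_i-R_j\big)_+ ,$$

and return $\hat f=\hat f_{j^*}$, where $j^*$ minimizes $A_j+R_j$.

Cellwise averaging is a contraction in $L^1$, so $\|f_i-f_j\|_1\le\|f-f_j\|_1$ for $i\ge j$. Hence $A_j\le\|f-f_j\|_1$. For every $j$, whichever of $j$ and $j^*$ is larger,

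$$\|\hat f-\hat f_j\|_1\le A_j+A_{j^*}+R_j+R_{j^*}\le2(A_j+R_j).$$

It follows that $\|\hat f-f\|_1\le3(\|f-f_j\|_1+R_j)$.

Finally, $\mathbb E\|\tilde f_j-f\|_1\ge\|f-f_j\|_1$ by Jensen's inequality. The contraction property and the bound of Berend and Kontorovich (2013) also give

$$\mathbb E\|\tilde f_j-f\|_1\ge\mathbb E\|\tilde f_j-f_j\|_1\ge\frac{\Lambda_N(p_j)}4-\frac1{2\sqrt N}.$$

Since $N^{-1/2}\le\rho_{\delta/L}$, the corollary follows. ∎
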